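# When can a minimal representation be disentangled? An exact criterion for conjunction tasks and linear heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning can recover factors of variation when each task uses few of them. Fumero et al. add a minimality principle, meant to remove the need to know how many factors there are. We determine how far this principle reaches for the tasks and predictors of their synthetic benchmarks: conjunctions of discrete factor values, classified by linear heads. We require zero error and read minimality as using the fewest features. For every family of task supports, we characterize when some minimal representation is disentangled. A factor with three or more values must have tasks that depend on it alone. For a binary factor, a hypergraph formed by the supports containing it must fail to be 2-colorable. For $d$ binary factors and random supports of fixed size $k\ge3$, this takes $\Theta(d^2)$ supports, with a sharp threshold at $d^2/6$ when $k=3$. The support condition of Fumero et al. already holds with $O(d\log d)$. We also find the exact minimal width for all conjunctions of $k$ factors. It is $\min\{d,2(d-k+1)\}$ if all factors are binary, and $2(d-k+1)$ if none is. In the second case, every feature of every minimal representation depends on at least $k$ factors.

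## 1 Introduction

A basic question in representation learning is which kinds of supervision reveal the factors that generate the data. One answer is a collection of sparse tasks. Lachapelle et al. [2] prove that sparse linear predictors identify the factors when their number is known. Fumero et al. [1] address an unknown number of factors through two principles:

- *Sparse sufficiency*: each task is solved from few features.
- *Minimality*: tasks reuse features, so that no factor is copied or spread over several of them.

Their identifiability statement [1, Proposition 2.1] concerns continuous factors and general predictors. It asks little of the task supports: it is enough that each factor be the intersection of two of them. Their synthetic experiments take place in a different setting. The factors are discrete, the heads are linear, and a task asks whether several factors take prescribed values.

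We ask which support condition is needed in this second setting. The difficulty is that a deterministic label constrains only the sign of a score. A representation can therefore store one factor in the magnitudes of features that belong to other factors. When this saves a feature, minimality prefers the entangled representation. We find exactly when a feature can be saved, by this or any other encoding.

Throughout, tasks must be solved without error, and a representation is minimal if it has the fewest features. Our contributions are the following.

- We give a necessary and sufficient condition on the supports for some minimal representation to be disentangled (Theorem 2.2). If all factors have at least three values, it says that each factor is supervised directly.
- For binary factors and random supports of fixed size $k\ge3$, we show that the condition needs $\Theta(d^2)$ supports, and we find the constant for $k=3$ (Theorem 2.4).
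- We compute the minimal width for all conjunctions of $k$ factors, when the factors are all binary or all multi-valued (Theorem 2.5). In the multi-valued case with $k\ge2$, minimality forces every feature to be entangled.

## 2 Method

### 2.1 Sparse and minimal representations for conjunction tasks

There are $d$ factors, and factor $i$ takes $m_i\ge2$ values. It is *binary* if $m_i=2$, with values $\pm1$. Otherwise it is *multi-valued*, with values $1,\dots,m_i$. Let $\mathcal Z$ be the product of the value sets. We assume that every $z\in\mathcal Z$ occurs and that observations correspond one-to-one to factor vectors. A *representation of width $M$* is then an arbitrary map $h:\mathcal Z\to\mathbb R^M$, whose coordinates are the *features*.

**Task generation.** Let $\mathcal S$ be a family of nonempty subsets of $[d]$, called supports. Following [1], a task is a support $S\in\mathcal S$ together with any assignment $v$ of values to $S$. Its label is $\mathbf 1[z_S=v]$.

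We say that $h$ *solves* $\mathcal S$ if every task has an affine head $f$ with $f(h(z))>0$ when $z_S=v$, and $f(h(z))<0$ otherwise. Equivalently, the cross-entropy loss of every task has infimum zero. Let $M^*(\mathcal S)$ be the least width that solves $\mathcal S$. A solution of this width is *minimal*.

**Disentanglement.** We call $h$ *disentangled* if each feature depends on at most one factor. This notion is permissive, since a factor may have several nonlinear features. Put $\delta_i=1$ for a binary factor and $\delta_i=2$ for a multi-valued one, and let
$$D(S)=\sum_{i\in S}\delta_i,\qquad D=D([d]).$$
The *standard representation* has the feature $z_i$ for each binary factor and the pair $(z_i,z_i^2)$ for each multi-valued factor.

**Lemma 2.1.** *The standard representation solves every $\mathcal S$, using at most $D(S)$ features for a task with support $S$. If the supports cover $[d]$, every disentangled solution has width at least $D$.*

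So when the supports cover $[d]$, some minimal representation is disentangled if and only if $M^*(\mathcal S)=D$.

### 2.2 Removable factors

The *link* of a binary factor $j$ is the hypergraph
$$\mathcal L_j=\{S\setminus\{j\}:\ j\in S\in\mathcal S,\ \text{all factors in }S\text{ are binary}\}.$$
It is *2-colorable* if the other binary factors can be colored $\pm1$ so that every member of $\mathcal L_j$ contains both colors. In particular, a link with a member of size zero or one is not 2-colorable.

We call a factor $j$ **removable** if

1. it is multi-valued and $\{j\}\notin\mathcal S$, or
2. it is binary and $\mathcal L_j$ is 2-colorable.

The *neighborhood* $N(j)$ consists of $j$ and all factors that share a support with it.

### 2.3 Theoretical analysis

Our main result says that removable factors account for every case in which the standard representation can be narrowed. All proofs are in the appendices.

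**Theorem 2.2.** *Let $\mathcal S$ be any family of supports.*

1. *$M^*(\mathcal S)=D$ if and only if no factor is removable.*
2. *Let $J$ be a set of removable factors with pairwise disjoint neighborhoods. Then $\mathcal S$ has a solution of width $D-|J|$ in which each task with support $S$ uses at most $D(S)-|S\cap J|$ features. The features and head coefficients are bounded, and the scores are bounded away from zero, by constants depending only on $\max_S|S|$ and $\max_i m_i$.*

**Remarks.** Adding sparse sufficiency does not repair the failure. With binary factors, any disentangled solution needs at least $|S|$ features for a task with support $S$. Suppose the supports cover $[d]$ and some factor is removable. Then the solution in part 2 is narrower than every disentangled solution, at least as sparse on all tasks, and strictly sparser on some. Its margins do not shrink as $d$ grows.

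**Corollary 2.3.** *Suppose the supports cover $[d]$.*

1. *If all factors are multi-valued, some minimal representation is disentangled if and only if $\mathcal S$ contains all $d$ singletons.*
2. *If all factors are binary and all supports have size at least $k\ge2$, a disentangled minimal representation can exist only if each factor lies in at least $2^{k-2}$ supports.*
3. *For binary factors, deciding whether one exists takes polynomial time for supports of size at most 3. It is coNP-complete for supports of size at most 4.*

We next count the random supports that the criterion requires.

**Theorem 2.4.** *Let all factors be binary, and fix $k\ge3$ and $\eta\in(0,1)$. Put each $k$-subset of $[d]$ in $\mathcal S$ independently with the same probability, and let $T$ be the expected number of supports. Each of the following holds with probability tending to one as $d\to\infty$.*

1. *If $T\le(1-\eta)\dfrac{d^2}{k(k-1)(k-2)}$, then $M^*(\mathcal S)<d$.*
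2. *If $T\ge(1+\eta)\dfrac{2^{k-2}\ln2}{k}\,d^2$, then $M^*(\mathcal S)=d$. For $k=3$ it suffices that $T\ge(1+\eta)d^2/6$.*
3. *If $T=Cd\ln d$ for a sufficiently large constant $C=C(k)$, then each factor is the intersection of two supports, and yet $M^*(\mathcal S)\le d-\Omega(d/\ln^2d)$.*

When all supports of a given size are present, we can compute the width itself.

**Theorem 2.5.** *Let $\mathcal S$ consist of all $k$-subsets of $[d]$, where $1\le k\le d$.*

1. *If all factors are binary, then $M^*(\mathcal S)=\min\{d,\,2(d-k+1)\}$.*
2. *If all factors are multi-valued, then $M^*(\mathcal S)=2(d-k+1)$. In every minimal representation, every nontrivial linear combination of the features depends on at least $k$ factors.*

*For any alphabet sizes, some representation of width $2(d-k+1)$ solves every conjunction with $|S|\ge k$, using at most $2|S|$ features for each.*

**Relation to [1] and [2].** These results do not contradict the identifiability statements of [1] or [2]. The first is made for continuous factors. The second assumes that the label distribution determines the output of the head, which deterministic labels do not do. Our results show that the guarantee of [1] cannot be extended to conjunction tasks and linear heads under its own support condition, when minimality means least width. Any such extension must assume that no factor is removable. For multi-valued factors, this amounts to the factor annotations that the multi-task approach aims to avoid.

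## 3 Related work

**Disentanglement from multiple tasks.** Park, Frans and Abbeel [3] prove identifiability of binary factors from sparse tasks with nonlinear heads and a known latent dimension. They also observe that pairwise conjunctions identify three bits among three-bit representations. Zheng et al. [4] use sparsity to identify the block of latent variables relevant to each task.

The closest result on width that we know is due to Uselis, Dittadi and Oh [5, Proposition 2]. They show that if each of $d$ factors is classified correctly by its own linear probe, then at least $d$ features are needed. For binary factors, this is the case of Theorem 2.2 in which all singletons are supports. We treat arbitrary supports, including those that never isolate a factor, and we prove the converse.

**Sign rank.** Up to the bias coordinate, $M^*(\mathcal S)$ is the sign rank [6] of the matrix of labels. The Borsuk–Ulam theorem was used for such lower bounds by Hatami, Hosseini and Meng [7] and by Chornomaz, Moran and Waknine [8]. Frick, Hosseini and Vasileuski [9] develop a general topological framework. Our lower bound belongs to this line of work. Its specific ingredient is a sphere of product distributions on which the required separation reduces to a coloring condition, and a construction matches that condition exactly.

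**Projected products of polytopes.** The binary upper bound in Theorem 2.5 already follows from the neighborly cubical polytopes of Joswig and Ziegler [10]. The multi-valued upper bound for $k=d-1$ corresponds to Ziegler's projected products of polygons [11].

For general $k$ we use the deformed product and projection method of Amenta and Ziegler [12] and Sanyal and Ziegler [13]. A conjunction is a face of dimension $2(d-k)$ in a product of polygons. Preserving the whole skeleton of that dimension, as in [13], gives width $4(d-k)+2$. We preserve only the faces that are tasks. The obstructions in [10, 14] concern faces of polytopes and their projections, whereas our lower bounds allow any feature map and any separating hyperplanes.

**Hypergraph coloring.** Corollary 2.3 combines our criterion with results of Erdős [15] and Lovász [16]. The random hypergraph arguments behind Theorem 2.4 are standard; see [17, 18].

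## 4 Examples

**Seven factors in six features.** Take seven binary factors, with the lines of the Fano plane as supports. Each factor is the intersection of two supports. Give opposite colors $\sigma_i$ to the two other points on each line through factor 7, and set
$$h_i=z_i\left(1-\tfrac14\sigma_iz_7\right),\qquad i=1,\dots,6.$$
Suppose $\{1,2,7\}$ is a line, with $\sigma_1=1$ and $\sigma_2=-1$. Then $h_1+3h_2$ equals $9/2$ when $z_1=z_2=z_7=1$, and is at most $7/2$ otherwise. The other tasks involving factor 7 are symmetric to this one. On a line avoiding factor 7, the score $\sum_i v_ih_i$ is at least $9/4$ on positives and at most $7/4$ on negatives.

Thus six features solve all 56 tasks. Under the uniform distribution, every feature is uncorrelated with $z_7$.

**One three-valued factor.** Take two binary positions $z_1,z_2$ and a shape $z_3\in\{1,2,3\}$, with all pairs as supports. A disentangled solution needs four features. For small $\varepsilon>0$, the three features $z_1(1-\varepsilon z_3^2)$, $z_2(1-\varepsilon z_3^2)$ and $z_3$ suffice.

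**Task compositional generalization.** In [1], representations trained on supports of size two are tested on larger supports. For multi-valued factors, Theorem 2.5 with $k=2$ gives a minimal representation that solves all these larger tasks perfectly. Yet no direction in its feature space is a function of a single factor. Solving the larger tasks therefore does not certify disentanglement.

## 5 Conclusions

For conjunction tasks solved exactly by linear heads, we have characterized when least width is compatible with disentanglement. Multi-valued factors need direct supervision. Binary factors need links that are not 2-colorable, which takes quadratically many random supports of any fixed size $k\ge3$.

**Limitations and future work.** We count features and nonzero head coefficients. We do not analyze the $L_1$ and entropy penalties that stand in for these counts in [1], nor training dynamics or nonzero error.

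When no factor is removable, a disentangled representation is minimal but not unique, because small perturbations of a solution are again solutions. When some factor is removable, the guaranteed saving may be a single feature.

The threshold constant for $k\ge4$ remains open. So does the exact width for complete support families that mix binary and multi-valued factors.

## References

[1] M. Fumero, F. Wenzel, L. Zancato, A. Achille, E. Rodolà, S. Soatto, B. Schölkopf, F. Locatello. Leveraging sparse and shared feature activations for disentangled representation learning. arXiv:2304.07939, 2023.

[2] S. Lachapelle, T. Deleu, D. Mahajan, I. Mitliagkas, Y. Bengio, S. Lacoste-Julien, Q. Bertrand. Synergies between disentanglement and sparsity: generalization and identifiability in multi-task learning. ICML, 2023.

[3] K. Park, K. Frans, P. Abbeel. Disentanglement from nonlinear task sparsity. arXiv:2612.17731, 2026.

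[4] Y. Zheng, F. Feng, Y. Li, S. Xie, K. Murphy, K. Zhang. From generalist to specialist representation. arXiv:2605.12733, 2026.

[5] A. Uselis, A. Dittadi, S. J. Oh. Compositional generalization requires linear, orthogonal representations in vision embedding models. arXiv:2602.24264, 2026.

[6] R. Paturi, J. Simon. Probabilistic communication complexity. J. Comput. Syst. Sci. 33, 1986.

[7] H. Hatami, K. Hosseini, X. Meng. A Borsuk–Ulam lower bound for sign-rank and its applications. STOC, 2023.

[8] B. Chornomaz, S. Moran, T. Waknine. On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784, 2024.

[9] F. Frick, K. Hosseini, A. Vasileuski. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510, 2026.

[10] M. Joswig, G. M. Ziegler. Neighborly cubical polytopes. Discrete Comput. Geom. 24, 2000.

[11] G. M. Ziegler. Projected products of polygons. Electron. Res. Announc. AMS 10, 2004.

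[12] N. Amenta, G. M. Ziegler. Deformed products and maximal shadows of polytopes. Contemp. Math. 223, 1999.

[13] R. Sanyal, G. M. Ziegler. Construction and analysis of projected deformed products. Discrete Comput. Geom. 43, 2010.

[14] T. Rörig, R. Sanyal. Non-projectability of polytope skeleta. Adv. Math. 229, 2012.

[15] P. Erdős. On a combinatorial problem. Nordisk Mat. Tidskr. 11, 1963.

[16] L. Lovász. Coverings and colorings of hypergraphs. Proc. 4th Southeastern Conference on Combinatorics, Graph Theory and Computing, 1973.

[17] N. Alon, J. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[18] D. Achlioptas, C. Moore. On the 2-colorability of random hypergraphs. RANDOM, 2002.

[19] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

## A Proof of Lemma 2.1, Theorem 2.2 and Corollary 2.3

The argument has three steps, after which we derive the corollary.

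- We compute the least width of a disentangled solution.
- We construct a narrower solution from removable factors.
- We show that no narrower solution exists when no factor is removable.

**Disentangled width (Lemma 2.1).** The function $\frac12-\sum_{i\in S}(z_i-v_i)^2$ is affine in the standard features of $S$, and it solves the task $(S,v)$.

Conversely, let $h$ be a disentangled solution and let $i$ belong to some support. Fix all other factors, so that only the features of factor $i$ vary. Each of the $m_i$ resulting points must be strictly separable from the rest. This requires at least one feature. If $m_i\ge3$ it requires two, since at most two points on a line have this property. Summing over $i$ gives width at least $D$. ∎

**Removing features (Theorem 2.2, part 2).** For $j\in J$, let $\psi_j=z_j$ if $j$ is binary, and $\psi_j=z_j^2$ otherwise. Delete the feature $\psi_j$ from the standard representation. A multi-valued $j$ keeps its feature $z_j$.

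We now perturb the other factors. For $i\notin J$, write $\psi=\psi_j$ if $i\in N(j)$ for some $j\in J$, and $\psi=0$ otherwise. There is at most one such $j$. If $i$ and $j$ are both binary, let $\sigma_i$ be the color of $i$ in a fixed 2-coloring of $\mathcal L_j$. For every other binary $i\notin J$, set $\sigma_i=1$.

Take $\varepsilon>0$ small. All implied constants below depend only on $\max|S|$ and $\max m_i$.

- A binary factor $i\notin J$ gets the feature $h_i=z_i(1-\varepsilon\sigma_i\psi)$. For a value $a$, the function $1-ah_i$ equals $\sigma_i\varepsilon\psi$ when $z_i=a$. Otherwise it is at least $2-O(\varepsilon)$.
- A multi-valued factor $i\notin J$ gets the features $(x_i,y_i)=(z_i+\varepsilon\psi,\ z_i^2+2\varepsilon z_i\psi)$. For a value $a$ and either sign,
$$2(y_i-2ax_i+a^2)\pm(x_i-a)=2(z_i-a)^2\pm(z_i-a)+4\varepsilon\psi\,(z_i-a)\pm\varepsilon\psi .$$
This equals $\pm\varepsilon\psi$ when $z_i=a$. Otherwise it is at least $1-O(\varepsilon)$.

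Call these affine functions of the features the *costs* of $(i,a)$. The *sign* of a cost is the coefficient of $\varepsilon\psi$ when $z_i=a$. A binary factor offers the sign $\sigma_i$, and a multi-valued factor offers both signs.

Consider a task $(S,v)$ with $S\cap J=\emptyset$. Add one cost of $(i,v_i)$ for each $i\in S$. The sum $c$ is $O(\varepsilon)$ on positives and at least $1-O(\varepsilon)$ on negatives. Hence $\frac12-c$ solves the task.

Now suppose $S$ contains some $j\in J$. Then $S\subseteq N(j)$, so $S\cap J=\{j\}$. Also $S\ne\{j\}$, because $j$ is removable. Put $\tau=-v_j$ if $j$ is binary, and $\tau=1$ otherwise.

Some factor of $S\setminus\{j\}$ offers the sign $\tau$. If $j$ is multi-valued, all of them do. If $j$ is binary, then $S\setminus\{j\}$ contains either a multi-valued factor or binary factors of both colors.

Give that factor's cost the weight $|S|$, and add one cost of weight one for each of the other $|S|-2$ factors. When $z$ agrees with $v$ on $S\setminus\{j\}$, the sum equals $\lambda\tau\varepsilon\psi_j$ for a constant $\lambda\in[2,2|S|]$. Then add $\lambda\varepsilon$ if $j$ is binary, or $\lambda\varepsilon(v_j^2-2v_jz_j)$ if $j$ is multi-valued. The result $c$ is affine in the remaining features of $S$.

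When $z$ agrees with $v$ on $S\setminus\{j\}$, we have
$$c=\lambda\varepsilon(1-v_jz_j)\qquad\text{or}\qquad c=\lambda\varepsilon(z_j-v_j)^2,$$
respectively. So $c=0$ on positives, and $c\ge2\varepsilon$ if only $z_j$ is wrong. If another factor of $S$ is wrong, then $c\ge1-O(\varepsilon)\ge2\varepsilon$. Hence $\varepsilon-c$ solves the task, with all scores at least $\varepsilon$ in absolute value.

The width and the head sizes are as claimed, and $\varepsilon$ depends only on $\max|S|$ and $\max m_i$. ∎

**The lower bound (Theorem 2.2, part 1).** We have $M^*\le D$ by Lemma 2.1. If a factor $j$ is removable, part 2 with $J=\{j\}$ gives $M^*<D$. It remains to assume that no factor is removable and to rule out a solution $h$ of width $M<D$.

We use the Borsuk–Ulam theorem [19]: a continuous map from the sphere $\mathbb S^{D-1}$ to $\mathbb R^M$, with $M<D$, takes equal values at some antipodal pair.

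For each factor $i$ we define a centrally symmetric convex body $B_i$ of dimension $\delta_i$. We also define a continuous map $\mu_i$ from $B_i$ to distributions on the values of that factor.

- If $i$ is binary, let $B_i=[-1,1]$, and let $\mu_i(w)$ give probability $\max(w,0)$ to the value $+1$. It is the point mass at $-1$ for all $w\le0$, and the point mass at $+1$ for $w=1$.
- If $i$ is multi-valued, let $B_i=\{w\in\mathbb R^3:\ w_1+w_2+w_3=0,\ \|w\|_1\le2\}$. Let $\mu_i(w)$ give each value $a\in\{1,2,3\}$ the probability
$$\max(w_a,0)+\tfrac13\left(1-\tfrac12\|w\|_1\right).$$
For $w$ on the boundary of this hexagon, $\mu_i(w)$ and $\mu_i(-w)$ have disjoint supports in $\{1,2,3\}$. One of them is therefore a point mass.

Let $B=\prod_iB_i$, and for $u\in B$ put
$$\mu(u)=\bigotimes_i\mu_i(u_i),\qquad F(u)=\mathbb E_{z\sim\mu(u)}\,h(z).$$
The map $F$ is continuous. Radial projection identifies $\partial B$ with $\mathbb S^{D-1}$ and respects antipodes. Hence $F(u)=F(-u)$ for some $u\in\partial B$. Choose $j$ with $u_j\in\partial B_j$.

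We claim that, after possibly replacing $u$ by $-u$, some task has label 1 almost surely under $\mu(u)$ and label 0 almost surely under $\mu(-u)$.

*Case 1: $j$ is multi-valued.* Then $\{j\}\in\mathcal S$. We may assume that $\mu_j(u_j)$ is the point mass at a value $a$, to which $\mu_j(-u_j)$ gives probability zero. The task $z_j=a$ has the claimed property.

*Case 2: $j$ is binary.* Then $u_j=\pm1$. Color every other binary factor $i$ according to whether $u_i\le0$ or $u_i>0$. Since $\mathcal L_j$ is not 2-colorable, some member $S\setminus\{j\}$ misses a color. We may assume that $u_i\le0$ for all $i\in S\setminus\{j\}$. Under $\mu(u)$, almost surely $z_i=-1$ for these $i$ and $z_j=u_j$. Under $\mu(-u)$, almost surely $z_j=-u_j$. The task with support $S$ and the former values has the claimed property.

The head $f$ of this task is affine, so it commutes with expectation. Thus $f(F(u))>0>f(F(-u))$, which contradicts $F(u)=F(-u)$. ∎

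**Consequences (Corollary 2.3).** Part 1 is immediate from Lemma 2.1 and Theorem 2.2.

For part 2 we use the argument of Erdős [15]. A uniformly random coloring makes a set of size at least $k-1$ monochromatic with probability at most $2^{2-k}$. So a link with fewer than $2^{k-2}$ members is 2-colorable.

For part 3, supports of size at most 3 give links whose members have size at most 2. Their colorability reduces to testing bipartiteness. In general, a factor and a 2-coloring of its link certify $M^*<d$, so the problem is in coNP.

For hardness, recall that deciding 2-colorability of a nonempty 3-uniform hypergraph $H$ is NP-complete [16]. Take one binary factor for each vertex and one further factor $j$. As supports, take the singletons of the vertices and the sets $E\cup\{j\}$ for $E\in H$. Only $j$ can be removable, and its link is $H$. So $M^*=d$ exactly when $H$ is not 2-colorable. ∎

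## B Proof of Theorem 2.4

By Theorem 2.2, $M^*=d$ exactly when no link is 2-colorable. Let $p=T/\binom dk$. Each link is a random $(k-1)$-uniform hypergraph on $d-1$ vertices with edge probability $p$. Its expected number of edges is $kT/d$.

**Below the threshold (part 1).** A *cycle* of length $\ell\ge2$ consists of distinct vertices $i_1,\dots,i_\ell$ and distinct edges $E_1,\dots,E_\ell$ with $i_s,i_{s+1}\in E_s$, where indices are cyclic.

A link without cycles is 2-colorable. Indeed, its vertex–edge incidence graph is a forest. Root each tree at a vertex, and color the children of each edge opposite to its parent. Each edge has a child because $k-1\ge2$.

A link has at most $\big(d\binom{d-3}{k-3}\big)^\ell$ potential cycles of length $\ell$, and each is present with probability $p^\ell$. Their expected number is therefore at most $\theta^\ell$, where
$$\theta=dp\binom{d-3}{k-3}=\frac{k(k-1)(k-2)\,T}{(d-1)(d-2)}.\tag{1}$$
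For large $d$ we have $\theta\le1-\eta/2$ and $p\le1/2$.

Fix a set $A$ of $\lceil\ln d\rceil$ factors. For $j\in A$, let $\mathcal L'_j$ consist of the edges of $\mathcal L_j$ that avoid $A$. These hypergraphs depend on disjoint collections of $k$-sets, so they are independent.

Harris's inequality says that decreasing events in a product space are positively correlated [17]. Together with $1-x\ge e^{-2x}$ for $0\le x\le1/2$, it gives
$$\Pr(\mathcal L'_j\text{ has no cycle})\ge\exp\Big(-2\sum_{\ell\ge2}\theta^\ell\Big)\ge e^{-4/\eta}.$$
So with probability tending to one, some $\mathcal L'_j$ has no cycle.

It remains to exclude cycles with an edge that meets $A$. The edges of a cycle of length $\ell$ cover at most $k\ell$ vertices. By symmetry, the expected number of such cycles over all links $\mathcal L_j$ with $j\in A$ is at most
$$\frac{k|A|^2}{d-1}\sum_{\ell\ge2}\ell\,\theta^\ell=o(1).$$
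Hence, with probability tending to one, some full link has no cycle, and its factor is removable.

**Above the threshold (part 2).** By convexity, every 2-coloring of $d-1$ vertices has at least $(2^{2-k}-o(1))\binom{d-1}{k-1}$ monochromatic $(k-1)$-sets. A union bound over factors and colorings shows that some link is 2-colorable with probability at most
$$d\,2^{d-1}\exp\big(-(2^{2-k}-o(1))\,kT/d\big).$$
This tends to zero under the general hypothesis of part 2.

Now let $k=3$ and $T\ge(1+\eta)d^2/6$. A link is a random graph on $n=d-1$ vertices with $p\ge(1+\eta)/d$. It can be coupled to contain the union of independent random graphs $G_1,G_2$ with edge probabilities $p_1=(1+\eta/2)/d$ and $p_2=\eta/(2d)$.

Explore the components of $G_1$ in turn. At each step, process one vertex and reveal its edges to the unseen vertices. If a component is completed at step $t$, then exactly $n-t$ vertices are unseen. On the other hand, the number of unseen vertices is stochastically dominated by $\mathrm{Bin}(n,(1-p_1)^t)$.

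For a small constant $c=c(\eta)>0$ and all $t\in[cn,2cn]$, the mean of this binomial is at most $n-t-\Omega(n)$. By Hoeffding's inequality and a union bound, no component is completed in this range, except with probability $e^{-\Omega(d)}$. So $G_1$ has a component of size $\Omega(d)$.

If that component is bipartite, its bipartition is unique, and the larger side contains $\Omega(d^2)$ pairs. One of these pairs is an edge of $G_2$, except with probability $e^{-\Omega(d)}$. Thus each link is bipartite with probability $e^{-\Omega(d)}$. A union bound over the $d$ links proves the claim.

**Near-linear numbers of supports (part 3).** For each $j$, split the other factors into two nearly equal halves. The probability that a given half contains no edge of $\mathcal L_j$ is at most $\exp(-\Omega_k(T/d))$, which is below $d^{-2}$ for large $C$. So with probability tending to one, every link has two disjoint edges. The corresponding supports intersect exactly in $\{j\}$.

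By (1) we have $\theta\to0$, so a given link has a cycle with probability $o(1)$. By Markov's inequality, at least $d/2$ factors are removable with probability tending to one.

By Chernoff's bound, with probability tending to one every factor lies in $O(\ln d)$ supports. Each neighborhood then meets $O(\ln^2d)$ other neighborhoods. A greedy choice gives $\Omega(d/\ln^2d)$ removable factors with pairwise disjoint neighborhoods, and part 2 of Theorem 2.2 applies. ∎

## C Proof of Theorem 2.5

Write $n=d-k+1$. The proof has three steps.

- We obtain the lower bounds by fixing some factors.
- We embed $\mathcal Z$ in $\mathbb R^{2d}$ as a deformed product.
- We show that the heads can avoid the first $2k-2$ coordinates.

**Lower bounds.** Let $h$ be a solution, and fix the values of the factors in a set $A$ with $|A|<k$. The restriction of $h$ solves all conjunctions of $k-|A|$ of the remaining factors. A lower bound on width also bounds the affine dimension of its image, since we may take coordinates on the affine hull.

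Suppose all factors are multi-valued, and take any $A$ with $|A|=k-1$. The restriction solves all singleton tasks on $n$ factors. By Theorem 2.2, its image has affine dimension at least $2n$. Hence $M^*\ge2n$.

Now let $h$ have width $2n$, and suppose that a nontrivial linear combination of its features depends on fewer than $k$ factors. Choose $A$ to contain those factors. The image of the restriction then lies in a hyperplane of $\mathbb R^{2n}$, which is a contradiction.

Suppose instead that all factors are binary. If $d\le2n$, then $d-1\ge2k-3$. So every 2-coloring of $d-1$ factors has a color class of size at least $k-1$. No factor is removable, and $M^*=d$.

If $d>2n$, fix $d-2n$ factors. The restriction solves all conjunctions of $n+1$ out of $2n$ factors. Each link of this family consists of all $n$-subsets of a $(2n-1)$-set, and so is not 2-colorable. Hence $M^*\ge2n$.

It remains to construct a solution of width $2n$ with the properties in the last sentence of the theorem.

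**The deformed product.** For $k=1$ the standard representation suffices, so let $k\ge2$. By relabeling and enlarging the alphabets, we may assume that every factor takes values in $\{1,\dots,m\}$. We follow the triangular scheme of [11–13].

Let $r=2k-2$, and regard $\mathbb R^r$ as the span of the first $r$ coordinates of $\mathbb R^{2d}$. Put $\gamma_0=0$ and
$$\gamma_t=(-1)^t(1,t,\dots,t^{r-1})\in\mathbb R^r,\qquad 1\le t\le2d-1.$$
Let $b_t=\gamma_t$ for $1\le t\le r$, and let $b_t$ be the $t$-th standard basis vector for $r<t\le2d$. By the Vandermonde determinant, $b_1,\dots,b_{2d}$ is a basis. Set $V_i=\operatorname{span}(b_1,\dots,b_{2i})$, so that $V_0=\{0\}$ and $V_{k-1}=\mathbb R^r$.

For $\varepsilon>0$, $i\in[d]$ and $e\in\{0,\dots,m\}$, define
$$t(i,e)=\begin{cases}2i-1&e\text{ even},\\2i-2&e\text{ odd},\end{cases}\qquad
\rho_{i,e}=\begin{cases}1+\varepsilon&i<k\text{ and }e\text{ even},\\ \varepsilon&\text{otherwise},\end{cases}$$
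and
$$a_{i,e}=\gamma_{t(i,e)}+\varepsilon\,b_{2i-1}+\varepsilon e\,\rho_{i,e}\,b_{2i}.\tag{2}$$
If $i<k$ and $e$ is even, then $\gamma_{t(i,e)}=b_{2i-1}$. In all other cases $\gamma_{t(i,e)}\in V_{i-1}$. Therefore
$$a_{i,e}=\rho_{i,e}\,\big(b_{2i-1}+\varepsilon e\,b_{2i}+w_{i,e}\big)\qquad\text{for some }w_{i,e}\in V_{i-1}.\tag{3}$$

We claim that for every $\varepsilon>0$ there are constants $R_i$ and points $\xi(z)\in\mathbb R^{2d}$ such that
$$s_{i,e}(z):=\langle a_{i,e},\xi(z)\rangle+\rho_{i,e}R_ie^2\ \ge0,\qquad\text{with equality if and only if }e\in\{z_i-1,z_i\}.\tag{4}$$

A point $\xi$ is specified freely by the numbers $p_i=\langle b_{2i-1},\xi\rangle$ and $q_i=\varepsilon\langle b_{2i},\xi\rangle$. We choose them in increasing order of $i$, for all $z$ at once. At stage $i$, the numbers $\beta_z(e)=\langle w_{i,e},\xi(z)\rangle$ are already determined, because $w_{i,e}\in V_{i-1}$.

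Let $\bar\beta_z$ be the affine function of $e$ that agrees with $\beta_z$ at $z_i-1$ and $z_i$. Choose
$$R_i>\max_{z,e}|\beta_z(e)-\bar\beta_z(e)|.$$
By (3), $s_{i,e}(z)/\rho_{i,e}=p_i+q_ie+R_ie^2+\beta_z(e)$. Choose $p_i$ and $q_i$ so that this vanishes at $e=z_i-1$ and $e=z_i$. Then
$$s_{i,e}(z)/\rho_{i,e}=R_i(e-z_i)(e-z_i+1)+\beta_z(e)-\bar\beta_z(e),$$
because the two sides differ by an affine function of $e$ with two zeros. At every other integer $e$, the product $(e-z_i)(e-z_i+1)$ is at least 2. This proves (4).

**Discarding coordinates.** Fix a task $(S,v)$ with $|S|\ge k$, and let
$$I=\{(i,e):\ i\in S,\ e\in\{v_i-1,v_i\}\}.$$
Project the vectors $a_{i,e}$ with $(i,e)\in I$ to their first $r$ coordinates. By (2), as $\varepsilon\to0$ these projections converge to the vectors $\gamma_{2i-2},\gamma_{2i-1}$ with $i\in S$.

We show that the origin lies in the interior of the convex hull of these limit vectors in $\mathbb R^r$. Otherwise, some nonzero linear functional is nonnegative on all of them. That is, a nonzero polynomial $P$ of degree less than $r$ satisfies
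$$(-1)^tP(t)\ge0\qquad\text{for all }t\in\{2i-2,\,2i-1:\ i\in S\}\setminus\{0\}.$$
This set has at least $2k-1=r+1$ elements, and in increasing order they alternate in parity. Let $t_0<\dots<t_r$ be the first $r+1$ of them. The divided difference of $P$ of order $r$ vanishes:
$$\sum_{l=0}^r\frac{P(t_l)}{\prod_{l'\ne l}(t_l-t_{l'})}=0.$$
The denominators alternate in sign, so the terms are either all nonnegative or all nonpositive. Every term is therefore zero. Then $P$ has $r+1$ roots, which is a contradiction.

Having the origin in the interior of the convex hull is an open condition. It also implies a linear dependence in which all coefficients are strictly positive. Since there are finitely many tasks, we can fix one $\varepsilon>0$ such that every task has weights $\lambda_{i,e}>0$ for which
$$\sum_{(i,e)\in I}\lambda_{i,e}\,a_{i,e}$$
vanishes on the first $r$ coordinates.

Construct $\xi$ for this $\varepsilon$, and let $h(z)$ consist of the last $2d-r=2n$ coordinates of $\xi(z)$. Then
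$$c(z)=\sum_{(i,e)\in I}\lambda_{i,e}\,s_{i,e}(z)$$
is an affine function of $h(z)$. By (2), it uses only the coordinates $2i-1$ and $2i$ of $\xi$ with $i\in S$ and $i\ge k$. These are at most $2|S|$ features.

By (4), $c(z)\ge0$. Equality holds exactly when $\{v_i-1,v_i\}=\{z_i-1,z_i\}$ for every $i\in S$, that is, when $z_S=v$. Since $\mathcal Z$ is finite, $\kappa-c$ solves the task for all sufficiently small $\kappa>0$.

This gives width $2n$ for all alphabet sizes. Together with the standard representation in the binary case, it matches the lower bounds. ∎
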